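# Selective Data Drop: Order-Optimal Off-Policy Actor-Critic with a Wide Neural Critic under Realizability and Transition Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data drop trains a critic on one out of every $M$ transitions in order to weaken Markovian dependence. We show that choosing *which* transition to keep also removes the instability of off-policy learning. Our coverage condition is that the Bellman operator contracts in the root-mean-square maximum over $M$ samples. It holds on-policy, for transitions with bounded density relative to the data, and for compact transition operators. The critic is a wide network in the lazy regime whose tangent class approximates the action-value functions. We assume no Bellman completeness, density-ratio model or eigenvalue bound for it.

For smooth policies with a well-conditioned, approximately compatible regression, we prove global convergence up to approximation error from $\tilde O(\epsilon^{-2})$ transitions of one uniformly ergodic behavior trajectory, using $\tilde O(\epsilon^{-2})$ gradient steps. With finitely many covered actions, bounded transition densities and a linearized network, a greedy variant needs no assumption on the actor. It approaches the unrestricted optimum in polynomial time from $\tilde O(d_{\rm eff}\,\epsilon^{-2})$ transitions, where $d_{\rm eff}$ is the effective dimension of the tangent kernel. Lower bounds match the first exponent, and match the second under polynomial eigenvalue decay.

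## 1 INTRODUCTION

Ganesh et al. [2025] gave an $\tilde O(\epsilon^{-2})$ guarantee for natural actor-critic with a general policy and a multi-layer critic. Their analysis needs fresh data from every policy the actor visits. It also needs a positive lower bound $\lambda_0$ on the covariance of the critic's gradient. If that gradient is bounded and the network has $D$ weights, taking traces gives $\lambda_0=O(1/D)$.

Neural critics are commonly trained on data from other policies. Monte Carlo evaluation of the current policy is then unavailable, so this is where a critic is most needed. It is also where temporal-difference (TD) learning can diverge, even with one feature that represents the value function exactly [Tsitsiklis and Van Roy, 1997]. We therefore ask:

*Can an actor-critic method be order-optimal from off-policy Markovian data, and computationally efficient, if its neural critic is only assumed to represent the action-value functions?*

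We prove that it can, for networks in the lazy regime and under a coverage condition on the transitions. The method is Natural Actor-Critic with Selective Data Drop (NAC-SDD). From each block of $M$ transitions, it keeps the one on which the network's current output is largest.

**Table 1.** Guarantees for policy optimization, up to approximation error. Every row has its own coverage or actor assumptions.

| Reference | Off-policy | Critic | Further requirement | Samples |
|---|---|---|---|---|
| Ganesh et al. [2025] | ✗ | neural | critic eigenvalue bound | $\tilde O(\epsilon^{-2})$ |
| Xu et al. [2021] | ✓ | linear | density-ratio model | $\tilde O(\epsilon^{-4})$ |
| Chen et al. [2022] | ✓ | linear | critic eigenvalue bound, multi-step importance weights | $\tilde O(\epsilon^{-3})$ |
| Xie and Jiang [2021] | ✓ | finite class $\mathcal F$ | bounded densities, enumeration of $\mathcal F$ | $\tilde O(\epsilon^{-4}\log\lvert\mathcal F\rvert)$ |
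| Theorem 1 | ✓ | neural | finite drop number | $\tilde O(\epsilon^{-2})$ |
| Theorem 2 | ✓ | linearized neural | bounded densities | $\tilde O(d_{\rm eff}\,\epsilon^{-2})$ |

### 1.1 RELATED WORKS

**Actor-Critic Approaches:** Ganesh et al. [2025] combine the data drop of Nagaraj et al. [2020] with separate bounds on the bias and the second moment of the actor's step. We retain that division. Naskar and Aggarwal [2026] use multilevel estimation with a neural critic in constrained problems. Naskar et al. [2026] show that uniform Fisher non-degeneracy and transferred compatibility together put even the initial policy within the error floor. They repair this by fitting the update direction on exploratory actions, and our actor assumption follows their repair.

**Off-Policy Learning with Realizability:** Concentrability and realizability alone do not permit efficient learning from isolated transitions [Foster et al., 2022]. Under bounded transition densities, also called pushforward concentrability, the tournament of Xie and Jiang [2021] attains $\epsilon^{-4}$ by comparing all pairs of candidates. It needs only $Q^*$ to be realizable, whereas we need the values of the actor's policies. Tournaments are studied further by Jia et al. [2024] and van der Laan et al. [2026].

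Van der Laan and Kallus [2026] avoid completeness by also modelling the occupancy ratio. Zheng [2026] gives an efficient method for finite-dimensional linear classes, using complete trajectories and weaker coverage than ours. The estimator closest to ours is that of Li and Jiang [2026], who reweight rewards by matching moments against the value class in finite-horizon problems.

**Borrowed Techniques:** Balancing weights appear in Uehara et al. [2020] and Hirshberg and Wager [2021]. Wang et al. [2024] show that, under completeness, a functional of a nonparametric critic can converge at the parametric rate. Kolter [2011] stabilizes linear TD by changing the sampling distribution, and Schaul et al. [2016] prioritize samples by TD error. We balance by regret minimization, in the manner of Abernethy et al. [2011], and reduce bias by randomized multilevel estimation [Blanchet and Glynn, 2015].

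### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

Under Assumptions 1–5, Theorem 1 gives order-optimal off-policy convergence in one pass over the data. The drop number $M$ multiplies the number of transitions read, but not the number of gradient steps. Theorem 2 removes the actor assumptions under pushforward concentrability. Theorem 3 gives matching exponents and shows that the coverage threshold in Proposition 1(c) cannot be raised.

The first difficulty is stability. The Bellman operator contracts in the supremum norm, while TD learning works in the mean-square norm of the data. We use a norm between the two, whose square is the expected maximum over $M$ samples. Keeping the sample that attains the maximum turns contraction in this norm into a drift inequality.

The second difficulty is that the natural function to maximize is the critic's error, which is unknown. We therefore train the network on the *adjoint* Bellman equation. The drift then involves the network's own output, which is observed.

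The third difficulty is statistical. Without an eigenvalue bound, a wide network cannot in general learn $Q^\pi$ at rate $n^{-1/2}$. The actor needs only a vector of linear functionals of $Q^\pi$, and we estimate this vector at rate $n^{-1/2}$ with no explicit dependence on either dimension (Lemma 4).

## 2 SETUP

Consider a discounted MDP $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ on standard Borel spaces, with possibly random rewards in $[0,1]$. Write $x=(s,a)$, and let $P^\pi(\cdot|x)$ be the law of the next state-action pair under $\pi$. The action-value function satisfies $Q^\pi=r+\gamma P^\pi Q^\pi$. We write $A^\pi$ for the advantage, $J(\pi)$ for the return from $\rho$, and $J^*$ for the optimal return. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$.

The actor is $\{\pi_\theta:\theta\in\mathbb R^d\}$. The data form one trajectory of a behavior policy $\pi_b$, without resets.

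**Assumption 1.** The state chain of $\pi_b$ has a stationary law $\mu_S$. From any state, its law after $t_{\rm mix}$ steps is within $1/4$ of $\mu_S$ in total variation.

Let $\mu=\mu_S\otimes\pi_b$. A *draw* discards $\tau$ steps of the trajectory and records the next transition $(x,r,s')$. For a scalar or vector function $f$, define

$$\|f\|_M=\Big(\mathbb E\max_{i\le M}|f(x^i)|^2\Big)^{1/2},\qquad x^1,\dots,x^M\ \text{i.i.d. from }\mu .$$

This seminorm lies between the $L^2(\mu)$ norm $\|f\|_\mu$ and $\min\{\|f\|_\infty,\sqrt M\|f\|_\mu\}$.

**Assumption 2 (Drop number).** There are an integer $M$ and $\kappa\in(0,1/2]$ such that every $\pi=\pi_\theta$ satisfies $\pi\le M\pi_b$ and

$$\gamma\|P^\pi f\|_M\le(1-\kappa)\|f\|_M\quad\text{for all bounded scalar }f.\tag{1}$$

This condition does not involve the critic. Appendix A.2 verifies it in the following cases.

**Proposition 1.** *Inequality (1) holds in each case below. In (a), (b) and (d), $\kappa=(1-\gamma)/2$.*

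*(a) On-policy data: $\mu P^\pi=\mu$ and $M=1$.*

*(b) Bounded densities: $P^\pi(\cdot|x)\le C\mu$ for all $x$, and $M\ge C\log\frac2{1-\gamma}$.*

*(c) Partly singular transitions: $P^\pi=P_0+P_1$ for nonnegative kernels with*

$$P_0(\cdot|x)\le C\mu\ \text{ for all }x,\qquad \mu P_1\le\Gamma\mu,\tag{2}$$

*where $1\le\Gamma<\gamma^{-2}$, $M\ge\max\{2,\,4C/(1-\gamma^2\Gamma)\}$ and $\kappa=(1-\gamma^2\Gamma)/4$.*

*(d) Compact transitions: $\{P^{\pi_\theta}f:\theta\in\mathbb R^d,\ \|f\|_\mu\le1\}$ is relatively compact in $L^2(\mu)$, and $M$ is large enough, uniformly in $\theta$.*

In Theorem 1, $\pi_b$ may depend on the current $\theta$, provided the assumptions hold uniformly. This includes on-policy learning.

## 3 NATURAL ACTOR-CRITIC WITH SELECTIVE DATA DROP (NAC-SDD)

Suppose the support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. Let $\psi_\theta=\nabla_\theta\log\pi_\theta$ on this support and $\psi_\theta=0$ elsewhere. The actor follows

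$$\omega^*_\theta=F(\theta)^{-1}\mathbb E_\mu[\psi_\theta A^{\pi_\theta}],\qquad F(\theta)=\mathbb E_\mu[\psi_\theta\psi_\theta^\top].$$

This is the natural policy gradient (NPG) regression, carried out under the data distribution.

Let $Q(x;\zeta)$ be a network of any depth with initialization $\zeta_0$. All statements are conditional on $\zeta_0$. For $z=(\zeta,c)\in\mathbb R^D$, define the centered network

$$q(x;z)=Q(x;\zeta_0+\zeta)+(c-1)Q(x;\zeta_0),$$

so that $q(\cdot;0)=0$. Its tangent features and tangent class are

$$\phi(x)=\nabla_zq(x;0),\qquad \mathcal F_R=\{\phi^\top z:|z|\le R\}.$$

Setting $c=1$ shows that $\mathcal F_R$ contains the usual linearization class of radius $\sqrt{R^2-1}$.

**Assumption 3 (Lazy regime).** For every $x$, on the ball $|z|\le R$, the gradient $\nabla_zq(x;z)$ has norm at most $G_c$ and is $\beta$-Lipschitz in $z$.

Put $B=\max\{1,G_cR\}$. For a matrix $Z$ with rows $z_1,z_2,\dots$, let $f(x;Z)=(q(x;z_1),q(x;z_2),\dots)$. Let $\Pi_R$ be the projection onto $\{|Z|\le R\}$. On this ball, $|f|\le B$.

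### 3.1 ALGORITHMIC DESCRIPTION

**Critic.** The critic receives a sampler of pairs $(y,g)$, where $y$ is a state-action pair and $g$ is a vector. It estimates $\mathbb E[g\,Q^\pi(y)]$, using one row of $Z$ for each coordinate of $g$.

> **Algorithm 1: SDD$(\pi,\text{sampler},n)$**
>
> Set $Z_1=0$, $h=B/\sqrt n$ and $\eta=\kappa R^2/(16B\sqrt n)$. For $t=1,\dots,n$, with $f_t=f(\cdot;Z_t)$:
>
> 1. Take $M$ draws. Keep the first one that maximizes $|f_t(x)|$, call it $(x_t,r_t,s_t')$, and drop the rest.
> 2. Sample $a'_t\sim\pi(\cdot|s'_t)$ and set $x_t'=(s_t',a_t')$. Sample a fresh $(y_t,g_t)$.
> 3. Set $w_t=f_t(x_t)/h$ and $\ell_t(f)=\langle w_t,f(x_t)-\gamma f(x_t')\rangle-\langle g_t,f(y_t)\rangle$.
> 4. With $w_t$ held fixed, set $Z_{t+1}=\Pi_R\big(Z_t-\eta\nabla_Z\,\ell_t(f(\cdot;Z))|_{Z=Z_t}\big)$.
>
> Return $\hat g=\frac1n\sum_tr_tw_t$.

Algorithm 1 is TD learning in transposed form. To see this, take $q=\phi^\top z$ and omit the projection. Run TD(0) backwards through the kept transitions, starting from $v_{n+1}=0$:

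$$v_t=v_{t+1}+\tfrac\eta h\,\phi(x_t)\big(r_t+\gamma\phi(x_t')^\top v_{t+1}-\phi(x_t)^\top v_{t+1}\big).$$

Then $Z_{t+1}v_{t+1}-Z_tv_t=\eta\,(g_t\phi(y_t)^\top v_{t+1}-r_tw_t)$. Summing gives $\hat g=\frac1n\sum_tg_t\phi(y_t)^\top v_{t+1}$, the plug-in estimate from these TD iterates.

**NPG estimate.** Given $\theta$, the sampler takes a draw $x=(s,a)$ and an action $\tilde a\sim\pi_\theta(\cdot|s)$. It returns $(x,\psi_\theta(x)/G_1)$ or $((s,\tilde a),-\psi_\theta(x)/G_1)$ with equal probability, where $G_1$ bounds $|\psi_\theta|$. Thus $2G_1\mathbb E[gQ^{\pi_\theta}(y)]=\mathbb E_\mu[\psi_\theta A^{\pi_\theta}]$.

At level $j\ge1$, run Algorithm 1 with $n=2^j$. Average $\psi_\theta\psi_\theta^\top$ over the sampler's $n$ draws. Let $\tilde F$ be the Frobenius projection of this average onto $\{F\succeq\lambda_FI\}$, with $\lambda_F$ from Assumption 5. Set $\hat\omega_j=2G_1\tilde F^{-1}\hat g$, and set $\hat\omega_0=0$.

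**Actor.** Let ${\rm clip}_T$ be the projection onto the ball of radius $T$. The constant $\Lambda$ is defined in (3).

> **Algorithm 2: NAC-SDD**
>
> Set $K=2^H$ and $T=\Lambda\sqrt K$. For $k=0,\dots,K-1$:
>
> 1. Choose $j\in\{1,\dots,H\}$ with probability $2^{-j}$. Compute $\hat\omega_j$ and $\hat\omega_{j-1}$ at $\theta_k$ from fresh draws, and set $\omega_k={\rm clip}_T\big(2^j(\hat\omega_j-\hat\omega_{j-1})\big)$. With the remaining probability $2^{-H}$, set $\omega_k=0$.
> 2. Set $\theta_{k+1}=\theta_k+\omega_k/T$.

## 4 SAMPLE COMPLEXITY OF THE PROPOSED ALGORITHM

Fix a comparator $\bar\pi$, for example an optimal policy, with normalized discounted occupancy $\bar\nu$. We require $D_0=\mathbb E_{s\sim\bar\nu}{\rm KL}(\bar\pi(\cdot|s)\|\pi_{\theta_0}(\cdot|s))$ to be finite.

**Assumption 4.** The score $\psi_\theta(x)$ has norm at most $G_1$ and is $G_2$-Lipschitz in $\theta$.

**Assumption 5.** For all $\theta$, $F(\theta)\succeq\lambda_FI$ with $\lambda_F>0$, and $\mathbb E_{\bar\nu}[A^{\pi_\theta}-\psi_\theta^\top\omega^*_\theta]\le\epsilon_{\rm bias}$.

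Define $\epsilon_{\rm app}=\sup_\theta\min_{u\in\mathcal F_R}\|Q^{\pi_\theta}-u\|_M^2$ and

$$\Lambda=\frac{240\,G_1B}{\kappa\lambda_F}+\frac{G_1^2}{(1-\gamma)\lambda_F^{3/2}},\qquad \xi=\frac{32\,G_1\sqrt{\epsilon_{\rm app}}}{\kappa\lambda_F}.\tag{3}$$

**Comments on Assumption 3:** Replacing $q$ by its linearization gives $\beta=0$ and leaves $\mathcal F_R$ unchanged. For smooth networks of width $m$ in the standard tangent-kernel scaling, the Hessian is of order $\tilde O(m^{-1/2})$ [Liu et al., 2020]. The condition on $\beta$ below therefore corresponds to width $\tilde O(\epsilon^{-2})$. Our proofs use only the constants in Assumption 3. The quantity $\sqrt{\epsilon_{\rm app}}$ is at most the uniform approximation error, whatever the value of $M$.

**Comments on Assumptions 4–5:** Assumption 5 is a version of the exploratory conditions of Naskar et al. [2026], with states also drawn from the behavior distribution. It does not force the initial policy to be good. For example, let $\pi_\theta\propto e^{\theta^\top\chi}$ with bounded features $\chi$. Then $F(\theta)\succeq\mathbb E_{\mu_S}{\rm Cov}_{\pi_b}(\chi)$ for every $\theta$. Moreover, $\epsilon_{\rm bias}=0$ whenever each $Q^{\pi_\theta}$ is a linear function of $\chi$ plus an arbitrary function of the state.

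**Theorem 1.** *Let Assumptions 1–5 hold. Let $K=2^H\ge2$ satisfy $3\beta R^2\le B/\sqrt K$, and set $\tau=t_{\rm mix}\lceil\log_2(3HMK^{3/2})\rceil$. Then Algorithm 2 satisfies*

$$J(\bar\pi)-\frac1K\sum_{k<K}\mathbb EJ(\pi_{\theta_k})\le\frac{\epsilon_{\rm bias}+(8G_1+9G_2)\xi}{1-\gamma}+\frac{(D_0+4G_1H+6G_2H)\Lambda+1}{(1-\gamma)\sqrt K}.$$

*In expectation it makes at most $\frac32HK$ critic updates and reads at most $3HKM(\tau+1)$ transitions. Hence $\tilde O(t_{\rm mix}M\epsilon^{-2})$ transitions and $\tilde O(\epsilon^{-2})$ updates make the last term at most $\epsilon$.*

The next result does without Assumptions 4 and 5. Let $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ and $d_{\rm eff}(\lambda)={\rm tr}\,\Sigma(\Sigma+\lambda I)^{-1}$.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal A$ be finite, and use the linearized network with $|\phi|\le G_c$. Suppose that $\rho\le C_S\mu_S$, $P(\cdot|x)\le C_S\mu_S$ and $\pi_b(a|s)\ge1/C_A$. Put $C=C_SC_A$ and $M=\lceil C\log\frac2{1-\gamma}\rceil$. In the definition of $\epsilon_{\rm app}$, take the supremum over policies that are greedy for some $\phi^\top z$.*

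*Given $\epsilon\in(0,1)$, let $\lambda=(1-\gamma)^4\epsilon^2/(CR^2)$ and $\bar d\ge\max\{1,d_{\rm eff}(\lambda)\}$. The greedy variant in Appendix D reads*

$$N=\tilde O\Big(\frac{t_{\rm mix}C^2B^2\,\bar d}{(1-\gamma)^7\epsilon^2}\Big)$$

*transitions, where $\tilde O$ also hides $\log D$. It runs in time polynomial in $N$, $D$ and $|\mathcal A|$, and returns $\hat\pi$ with*

$$J^*-\mathbb EJ(\hat\pi)=O\Big(\epsilon+\frac{\sqrt{C\bar d\,\epsilon_{\rm app}}}{(1-\gamma)^3}\Big).$$

Suppose the $j$-th eigenvalue of $\Sigma$ is $O(j^{-p})$ with $p>1$. Then $d_{\rm eff}(\lambda)=O(\lambda^{-1/p})$ and $N=\tilde O(\epsilon^{-2-2/p})$. With no spectral assumption, $d_{\rm eff}(\lambda)\le G_c^2/\lambda$ and $N=\tilde O(\epsilon^{-4})$.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Each case below contains a family of instances with a linear critic, $\epsilon_{\rm app}=0$, and constants in the assumptions that do not depend on $\epsilon$. Consider an algorithm that returns a stationary policy with expected gap at most $\epsilon$ throughout the family. Its worst-case expected number of transitions is as follows.*

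*(a) Under Assumptions 1–5 with $\epsilon_{\rm bias}=0$, it is $\Omega(\epsilon^{-2})$.*

*(b) Under the hypotheses of Theorem 2, with $j$-th eigenvalue at most $2j^{-p}$ and $p\ge1$, it is $\Omega(\epsilon^{-2-2/p})$.*

*(c) Under the hypotheses of (a), with (1) replaced by (2) for any given $\Gamma>\gamma^{-2}$, it is $\Omega(\epsilon^{-\log\Gamma/\log(1/\gamma)})$. This exponent exceeds $2$.*

Thus, for transitions of the form (2), the rate $\epsilon^{-2}$ is attainable when $\gamma^2\Gamma<1$ and is unattainable in general when $\gamma^2\Gamma>1$.

## 5 PROOF OUTLINE

We treat the policy update, the NPG estimate and the critic in turn. The lemmas concern *ideal draws*, which are independent stationary transitions. Appendix C transfers them to the trajectory. We write $\mathbb E_k$ for expectation given the history before iteration $k$, and $\omega_k^*=\omega^*_{\theta_k}$.

### 5.1 POLICY UPDATE ANALYSIS

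We use the regret lemma of Agarwal et al. [2021], in the bias form of Mondal and Aggarwal [2024].

**Lemma 1.** *Under Assumptions 4 and 5, any update $\theta_{k+1}=\theta_k+\alpha\omega_k$ satisfies*

$$\frac{1-\gamma}K\sum_{k<K}\mathbb E[J(\bar\pi)-J(\pi_{\theta_k})]\le\epsilon_{\rm bias}+\frac{D_0}{\alpha K}+\frac1K\sum_{k<K}\mathbb E\Big[G_1|\mathbb E_k\omega_k-\omega_k^*|+\frac{\alpha G_2}2|\omega_k|^2\Big].$$

### 5.2 NPG ANALYSIS

The next two lemmas hold under the hypotheses of Theorem 1. Clipping keeps the multilevel estimator from amplifying the unknown approximation error.

**Lemma 2 (Second-order error).** *For every $\theta$ and $0\le j\le H$, $\|\hat\omega_j-\omega_\theta^*\|_{L^2}\le\Lambda2^{-j/2}+\xi$.*

**Lemma 3 (Bias and second moment).** *For every $k$,*

$$|\mathbb E_k\omega_k-\omega_k^*|\le\frac{4H\Lambda}{\sqrt K}+8\xi,\qquad \mathbb E_k|\omega_k|^2\le12H\Lambda^2+18\xi T.$$

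### 5.3 CRITIC ANALYSIS

Both upper bounds rest on the following lemma.

**Lemma 4 (Second-order error of the critic).** *Let $\pi$ satisfy (1), and let Assumption 3 hold with $3\beta R^2\le B/\sqrt n$. Suppose that the law of $y$ is at most $M\mu$, that $\mathbb E|g|^2\le1$, and that $|g|\le\sqrt n$. Put $\Delta=\min_{u\in\mathcal F_R}\|Q^\pi-u\|_M$. Then Algorithm 1 satisfies*

$$\big\|\hat g-\mathbb E[gQ^\pi(y)]\big\|_{L^2}\le\frac1\kappa\Big(\frac{120B}{\sqrt n}+16\Delta\Big).$$

The regret bound of gradient descent controls how badly the weights $w_t$ violate the adjoint Bellman equation on $\mathcal F_R$. Selection contributes a negative drift proportional to $|w_t|^2$. One inequality therefore bounds both the imbalance and the variance of the weights.

## 6 EVALUATION ON A CLASSICAL COUNTEREXAMPLE

We ran no experiments, but the mechanism can be checked on a version of the example of Tsitsiklis and Van Roy [1997]. Take one state and actions $a\in\{1,2\}$, with $\phi(a)=a$. The behavior is uniform, and the target always plays action $2$.

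If the kept transition has action $1$ with probability $p$, the mean TD coefficient is

$$\mathbb E[\phi(x)(\phi(x)-\gamma\phi(x'))]=4(1-\gamma)-p(3-2\gamma).$$

Ordinary data drop has $p=1/2$ for every $M$. The coefficient then vanishes at $\gamma=5/6$, and TD is unstable for larger $\gamma$. Selective data drop has $p=2^{-M}$ whenever $f_t\ne0$. The coefficient is then positive exactly when $M>\log_2\frac{3-2\gamma}{4(1-\gamma)}$, in agreement with the logarithm in Proposition 1(b).

## 7 CONCLUSIONS

Under the coverage condition (1), selective data drop lets a lazy neural critic supply the actor's direction at the parametric rate from off-policy data. This yields order-optimal convergence for smooth compatible policies. Under pushforward concentrability it also yields the optimal nonparametric exponent for reaching $J^*$.

Our optimality claims concern $\epsilon$ only, and not the powers of the horizon or the coverage constants. The algorithms take the problem constants as inputs, including $t_{\rm mix}$, $M$ and $\kappa$. The analysis does not cover feature learning.

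## References

J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Z. Chen, S. Khodadadian, and S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. *IEEE Control Systems Letters*, 2022.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

S. Ganesh, J. Chen, W. U. Mondal, and V. Aggarwal. Order-optimal global convergence for actor-critic with general policy and neural critic parametrization. *UAI*, 2025.

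D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*, 2020.

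A. Naskar and V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.

A. Naskar et al. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

T. Schaul, J. Quan, I. Antonoglou, and D. Silver. Prioritized experience replay. *ICLR*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.

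L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

J. Wang, Z. Qi, and R. K. W. Wong. A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. arXiv:2406.10438, 2024.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

T. Xu, Z. Yang, Z. Wang, and Y. Liang. Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*, 2021.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## A NEURAL CRITIC ANALYSIS

**Lemma 5.** *If $\nu\le C\mu$ is a probability measure, then $\mathbb E_\nu|f|^2\le(1-e^{-M/C})^{-1}\|f\|_M^2$.*

*Proof.* Let $m(v)=\mu(|f|^2>v)$. By concavity and monotonicity of $1-e^{-x}$,

$$\Pr\big(\max_i|f(x^i)|^2>v\big)\ge1-e^{-Mm(v)}\ge(1-e^{-M/C})\min\{1,Cm(v)\}.$$

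The minimum is at least $\nu(|f|^2>v)$. Integrate over $v\ge0$. □

### A.1 PROOF OF LEMMA 4

Write $Q=Q^\pi$, and let $u=\phi^\top z$, with $|z|\le R$, attain $\Delta$. Let $\mathbb E_t$ condition on the history before round $t$. Define

$$\varrho_t=\|f_t\|_M/h,\qquad c_t=2|w_t|+|g_t|.$$

By the selection rule, $\mathbb E_t|w_t|^2=\varrho_t^2$. Also $|w_t|\le B/h=\sqrt n$. Hence

$$c_t\le3\sqrt n,\qquad \mathbb E_tc_t\le2\varrho_t+1,\qquad \mathbb E_tc_t^2\le8\varrho_t^2+2.\tag{4}$$

Split the estimator as $n\hat g=W+\sum_tU_t$, where

$$W=\sum_t\big[w_t(u(x_t)-\gamma u(x_t'))-g_tu(y_t)\big],\qquad U_t=w_t\big(r_t+\gamma u(x_t')-u(x_t)\big)+g_tu(y_t).$$

**Step 1: regret bounds the imbalance.** Let $\nabla_t$ be the gradient in line 4 of Algorithm 1, so that $|\nabla_t|\le G_cc_t$. Expanding $|Z_{t+1}-Z|^2$ and summing gives, for every $|Z|\le R$,

$$\sum_t\langle\nabla_t,Z_t-Z\rangle\le\frac{R^2}{2\eta}+\frac{\eta G_c^2}2\sum_tc_t^2\le\frac{8nh}\kappa+\frac{\kappa h}{32}\sum_tc_t^2 .$$

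Take $Z=-vz^\top$ with $|v|\le1$. By Assumption 3, $f(\cdot;Z)$ is uniformly within $2\beta R^2$ of its first-order expansion at $Z_t$. It is also within $\beta R^2/2$ of its expansion at $0$, which is $-vu$. Since $|\ell_t(f)|\le c_t\|f\|_\infty$ and $3\beta R^2\le h$,

$$\ell_t(f_t)+\ell_t(vu)\le\langle\nabla_t,Z_t-Z\rangle+hc_t .$$

Now $\sum_t\ell_t(vu)=\langle v,W\rangle$. The inequalities above hold on every sample path for all $v$ at once. Maximizing over $v$ yields

$$0\le|W|\le\frac{8nh}\kappa+\sum_tY_t,\qquad Y_t=-\ell_t(f_t)+\frac{\kappa h}{32}c_t^2+hc_t .\tag{5}$$

**Step 2: selection gives negative drift.** Given the past, the selected index depends only on the state-action pairs of the block. Given those pairs, $x_t'$ therefore has law $P^\pi(\cdot|x_t)$ and $r_t$ has mean $r(x_t)$. For any fixed function $e$, we also have $\mathbb E_t|e(x_t)|^2\le\|e\|_M^2$.

Cauchy–Schwarz and (1), applied to the scalar function $|f_t|$, give

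$$\gamma\,\mathbb E_t\langle f_t(x_t),f_t(x_t')\rangle\le\gamma\|f_t\|_M\,\big\|P^\pi|f_t|\big\|_M\le(1-\kappa)\|f_t\|_M^2 .$$

Lemma 5 with $C=M$ gives $\mathbb E_t\langle g_t,f_t(y_t)\rangle\le2\|f_t\|_M$. Consequently $\mathbb E_t\ell_t(f_t)\ge\kappa h\varrho_t^2-2h\varrho_t$. Using (4), then $4\varrho_t\le\kappa\varrho_t^2/4+16/\kappa$ and $\kappa\le1/2$, we obtain

$$\mathbb E_tY_t\le-\tfrac34\kappa h\varrho_t^2+4h\varrho_t+h\big(1+\tfrac\kappa{16}\big)\le-\tfrac12\kappa h\varrho_t^2+\frac{17h}\kappa .\tag{6}$$

**Step 3: the weights and the imbalance are small.** The right side of (5) is nonnegative. Taking its expectation and using (6), then (4), gives

$$\sum_t\mathbb E\varrho_t^2\le\frac{50n}{\kappa^2},\qquad \Big(\sum_t\mathbb Ec_t^2\Big)^{1/2}\le\frac{21\sqrt n}\kappa .\tag{7}$$

Each of the three terms of $Y_t$ is at most $Bc_t$ in absolute value, so $|Y_t|\le3Bc_t$. By (5) and (6),

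$$|W|\le\frac{25nh}\kappa+\sum_t(Y_t-\mathbb E_tY_t).$$

Martingale differences are orthogonal, and $B\sqrt n=nh$. Therefore

$$\|W\|_{L^2}\le\frac{(25+63)\,nh}\kappa=\frac{88\,nh}\kappa.\tag{8}$$

**Step 4: the remaining terms.** Since $|u|\le B$ and $B\ge1$, we have $|U_t|\le\frac32Bc_t$. By (7),

$$\Big\|\sum_t(U_t-\mathbb E_tU_t)\Big\|_{L^2}\le\frac{32\,nh}\kappa .\tag{9}$$

The Bellman equation gives $r+\gamma P^\pi u-u=(I-\gamma P^\pi)(Q-u)$. By (1), this function has $\|\cdot\|_M$ at most $2\Delta$. Together with Lemma 5, this shows

$$\big|\mathbb E_tU_t-\mathbb E[gQ(y)]\big|\le2\Delta(\varrho_t+1).$$

By (7), the sum of these bounds has $L^2$ norm at most $2\Delta n(\sqrt{50}/\kappa+1)\le16n\Delta/\kappa$. Add (8) and (9), and divide by $n$. □

### A.2 PROOF OF PROPOSITION 1

Let $\bar\gamma=(1+\gamma)/2$. Since $\gamma\le\bar\gamma^2$, we have $\gamma\bar\gamma^{-1/2}<\bar\gamma$.

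**(a)** Jensen's inequality and stationarity give $\|P^\pi f\|_\mu\le\|f\|_\mu$.

**(b)** Here $1-e^{-M/C}\ge\bar\gamma$. Lemma 5 gives $|P^\pi f(x)|\le\bar\gamma^{-1/2}\|f\|_M$ for every $x$.

**(c)** For a bounded function $G\ge0$ with decreasing rearrangement $G^*$ under $\mu$, put

$$\Phi_v(G)=\frac1v\int_0^vG^*=\min_{t\ge0}\Big\{t+\frac{\mathbb E_\mu(G-t)_+}v\Big\},\qquad 0<v\le1.$$

Let $t$ attain the minimum, and let $e=(G-t)_+$. By (2), $P^\pi G\le t+C\,\mathbb E_\mu e+P_1e$ and $\mathbb E_\mu P_1e\le\Gamma\,\mathbb E_\mu e$. Hence $\Phi_v(P^\pi G)\le(\Gamma+Cv)\Phi_v(G)$.

Integration by parts gives

$$\mathbb E\max_iG(x^i)=\int_0^1G^*(v)\,M(1-v)^{M-1}dv=\mathbb E\,\Phi_V(G),\qquad V\sim{\rm Beta}(2,M-1).$$

Because $\Phi_v$ is nonincreasing in $v$, we have $\mathbb E[V\Phi_V]\le\mathbb EV\cdot\mathbb E\Phi_V\le\frac2M\mathbb E\Phi_V$. Take $G=f^2$ and use $(P^\pi f)^2\le P^\pi f^2$. This gives

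$$\gamma^2\|P^\pi f\|_M^2\le\gamma^2\Big(\Gamma+\frac{2C}M\Big)\|f\|_M^2\le(1-2\kappa)\|f\|_M^2\le(1-\kappa)^2\|f\|_M^2 .$$

**(d)** Let $\iota_M$ be the supremum of $\|G\|_M/\sqrt M$ over the relatively compact set. That set is uniformly square-integrable, and $\|G\|_M^2\le t^2+M\,\mathbb E_\mu[G^2\mathbf 1_{|G|>t}]$ for every $t$. Thus $\iota_M\to0$.

Let $l=\log\frac2{1-\gamma}$ and $M>l$. Given $f$, choose $t\ge0$ with $\mu(|f|>t)\le l/M\le\mu(|f|\ge t)$, and set $e=|f|\mathbf 1_{|f|>t}$. The tail calculation in Lemma 5 gives

$$\|f\|_M^2\ge\bar\gamma t^2\qquad\text{and}\qquad\|f\|_M^2\ge\bar\gamma\,\frac Ml\,\|e\|_\mu^2.$$

Therefore

$$\|P^\pi f\|_M\le t+\iota_M\sqrt M\|e\|_\mu\le\bar\gamma^{-1/2}(1+\iota_M\sqrt l)\|f\|_M .$$

This implies (1) for large $M$. □

## B PROOFS OF LEMMAS 1, 2 AND 3

*Proof of Lemma 1.* Let $D_k=\mathbb E_{s\sim\bar\nu}{\rm KL}(\bar\pi\|\pi_{\theta_k})$. Assumption 4 gives

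$$D_k-D_{k+1}\ge\alpha\,\mathbb E_{\bar\nu}[\psi_{\theta_k}]^\top\omega_k-\tfrac12\alpha^2G_2|\omega_k|^2 .$$

The performance difference identity and Assumption 5 give

$$(1-\gamma)\big(J(\bar\pi)-J(\pi_{\theta_k})\big)=\mathbb E_{\bar\nu}A^{\pi_{\theta_k}}\le\epsilon_{\rm bias}+\mathbb E_{\bar\nu}[\psi_{\theta_k}]^\top\omega_k^* .$$

Apply $\mathbb E_k$ to the first inequality, combine it with the second, and sum over $k$ using $D_K\ge0$. □

*Proof of Lemma 2.* The function $\psi_\theta^\top\omega_\theta^*$ is an $L^2(\mu)$ projection of $A^{\pi_\theta}$. Hence $|\omega^*_\theta|\le1/((1-\gamma)\sqrt{\lambda_F})$. Since $G_1^2\ge\lambda_F$, this is at most $\Lambda$, which settles $j=0$.

For $j\ge1$, write

$$\hat\omega_j-\omega_\theta^*=\tilde F^{-1}\Big(2G_1\big(\hat g-\mathbb E[gQ^{\pi_\theta}(y)]\big)+(F(\theta)-\tilde F)\,\omega_\theta^*\Big).$$

The sampler has $|g|\le1$, and the law of $y$ is at most $M\mu$ by Assumption 2. Lemma 4 therefore applies with $n=2^j\le K$. The projection defining $\tilde F$ is nonexpansive and fixes $F(\theta)$, so $\|\tilde F-F(\theta)\|_{L^2}\le G_1^2/\sqrt n$. The claim follows from $\tilde F\succeq\lambda_FI$ and (3). □

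*Proof of Lemma 3.* Let $X_j=\hat\omega_j-\hat\omega_{j-1}$ and $T_j=2^{-j}T$. Then

$$\mathbb E_k\omega_k=\sum_{j=1}^H\mathbb E_k\,{\rm clip}_{T_j}X_j,\qquad \mathbb E_k|\omega_k|^2=\sum_{j=1}^H2^j\,\mathbb E_k\min\{|X_j|,T_j\}^2 .$$

By Lemma 2, $\mathbb E_k|X_j|^2\le12\Lambda^22^{-j}+8\xi^2$. Let $i$ be the largest index in $\{1,\dots,H\}$ with $T_i\ge\xi$, or $i=0$ if there is none. Then

$$\sum_{j>i}T_j\le2\xi,\qquad \sum_{1\le j\le i}\frac{\xi^2}{T_j}\le2\xi.$$

The bias has three parts.

- The levels $j>i$ contribute at most $2\xi$.
- For $j\le i$, clipping changes $X_j$ by at most $|X_j|^2/(4T_j)$. The total in expectation is at most $3H\Lambda^2/T+4\xi$.
- The unclipped means for $j\le i$ sum to $\mathbb E_k\hat\omega_i$, which is within $\Lambda2^{-i/2}+\xi$ of $\omega_k^*$.

If $i=H$, then $\Lambda2^{-i/2}=\Lambda/\sqrt K$. Otherwise $2^{-i}<2\xi/T$, so $\Lambda2^{-i/2}\le\xi+\Lambda^2/(2T)$. Since $\Lambda^2/T=\Lambda/\sqrt K$, the bias bound follows.

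For the second moment, the levels $j\le i$ contribute at most $12H\Lambda^2+16\xi T$. The other levels contribute at most $T\sum_{j>i}T_j\le2\xi T$. □

## C PROOF OF THEOREM 1

For ideal draws, substitute Lemma 3 into Lemma 1 with $\alpha=1/T$. The right side becomes

$$\epsilon_{\rm bias}+(8G_1+9G_2)\xi+\frac{(D_0+4G_1H+6G_2H)\Lambda}{\sqrt K}.$$

One iteration makes at most $\sum_j2^{-j}(2^j+2^{j-1})=\frac32H$ critic updates in expectation. Each update uses $M+1$ draws, so the expected total is at most $3HKM$ draws.

On the trajectory, Assumption 1 implies that each draw, given the past, is within $2^{-\tau/t_{\rm mix}}$ of an ideal draw in total variation. Fix the levels in advance, which is possible because they are independent of the data. Couple the real and ideal runs draw by draw. They differ with probability at most $3HKM\,2^{-\tau/t_{\rm mix}}\le K^{-1/2}$. Since $0\le J\le1/(1-\gamma)$, this adds at most $1/((1-\gamma)\sqrt K)$ to the gap. □

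## D PROOF OF THEOREM 2

**The greedy variant.** Start from a policy $\pi_0$ that is greedy for $z=0$. At iteration $k=0,\dots,K-1$:

1. Average $\phi\phi^\top$ over $n$ fresh draws to obtain $\hat\Sigma$, and set $S=\hat\Sigma+\lambda I$.
2. Run Algorithm 1 for $\pi_k$ with $n$ rounds. The sampler takes $y$ from a fresh draw and sets $g=(2\bar dS)^{-1/2}\phi(y)$.
3. Set $\hat z=\sqrt{2\bar d}\,S^{-1/2}\hat g$, and let $\pi_{k+1}$ be greedy for $\hat Q_k=\phi^\top\hat z$.

Return $\pi_K$. All matrices have size $D\times D$, so the running time is polynomial. Every policy satisfies $P^\pi(\cdot|x)\le C\mu$, so (1) holds with $\kappa=(1-\gamma)/2$. We again begin with ideal draws.

**Evaluation error.** We use the matrix Chernoff bound [Tropp, 2012] in the following form. Consider $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and operator norm at most $L$. Their average is at least $I/2$, except with probability $De^{-n/(8L)}$.

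Apply this to $(\Sigma+\lambda I)^{-1/2}(\phi\phi^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$. If

$$n\ge8(1+G_c^2/\lambda)\log(eD/\delta),\tag{10}$$

then the event $\mathcal E=\{\Sigma+\lambda I\preceq2S\}$ has probability at least $1-\delta$. On $\mathcal E$ we have $\mathbb E[|g|^2\mid S]\le1$ and $|g|^2\le n$. Lemma 4 therefore applies conditionally on $S$.

Condition on $\pi_k$, and let $u=\phi^\top z$ attain $\Delta\le\sqrt{\epsilon_{\rm app}}$ for $Q=Q^{\pi_k}$. Then

$$S^{1/2}(\hat z-z)=\sqrt{2\bar d}\,\big(\hat g-\mathbb E[gQ(y)\mid S]\big)+S^{-1/2}\mathbb E_\mu[\phi(Q-u)]+S^{-1/2}(\Sigma-\hat\Sigma)z-\lambda S^{-1/2}z .$$

On $\mathcal E$, we bound the four terms as follows.

- The first is controlled by Lemma 4.
- The second has norm at most $\sqrt2\Delta$.
- The third has norm at most $\sqrt2\,|(\Sigma+\lambda I)^{-1/2}(\Sigma-\hat\Sigma)z|$. This has $L^2$ norm at most $B\sqrt{2\bar d/n}$, because $|u|\le B$.
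- The fourth has norm at most $R\sqrt\lambda$.

On $\mathcal E$ we also have $\|\hat Q_k-Q\|_\mu\le\sqrt2\,|S^{1/2}(\hat z-z)|+\Delta$. Thus

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat Q_k-Q^{\pi_k}\|_\mu\big]=O\Big(R\sqrt\lambda+\frac{\sqrt{\bar d}}{1-\gamma}\Big(\frac B{\sqrt n}+\sqrt{\epsilon_{\rm app}}\Big)\Big).\tag{11}$$

**Error propagation.** This step is the usual analysis of approximate policy iteration; compare Munos [2003]. Let $e_k$ be the supremum, over state distributions at most $C_S\mu_S$, of the mean of $\max_aQ^{\pi_k}(s,a)-Q^{\pi_k}(s,\pi_{k+1}(s))$. This difference is at most $2\max_a|\hat Q_k-Q^{\pi_k}|(s,a)$. Hence

$$e_k\le\min\big\{2\sqrt C\,\|\hat Q_k-Q^{\pi_k}\|_\mu,\ (1-\gamma)^{-1}\big\}.\tag{12}$$

Let $\mathcal T^\pi$ and $\mathcal T^*$ be the Bellman evaluation and optimality operators. Pointwise,

$$\mathcal T^{\pi_{k+1}}Q^{\pi_k}\ge\mathcal T^*Q^{\pi_k}-e_k\ge Q^{\pi_k}-e_k.$$

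Iterating gives $Q^{\pi_{k+1}}\ge Q^{\pi_k}-e_k/(1-\gamma)$. One more application of $\mathcal T^{\pi_{k+1}}$ gives $Q^{\pi_{k+1}}\ge\mathcal T^*Q^{\pi_k}-e_k/(1-\gamma)$. Using also $\rho\le C_S\mu_S$, we obtain

$$\|Q^*-Q^{\pi_{k+1}}\|_\infty\le\gamma\|Q^*-Q^{\pi_k}\|_\infty+\frac{e_k}{1-\gamma},\qquad J^*-J(\pi_{k+1})\le\|Q^*-Q^{\pi_k}\|_\infty+\frac{2e_k}{1-\gamma}.$$

Unrolling yields

$$J^*-\mathbb EJ(\pi_K)\le\frac{\gamma^{K-1}}{1-\gamma}+\frac{3\max_k\mathbb Ee_k}{(1-\gamma)^2}.$$

Choose

$$\delta=(1-\gamma)^3\epsilon,\qquad K=1+\Big\lceil\frac{\log(1/\delta)}{1-\gamma}\Big\rceil,\qquad n=\Big\lceil\frac{16\,CB^2\bar d}{(1-\gamma)^6\epsilon^2}\log\frac{eD}\delta\Big\rceil .$$

Then (10) holds, and (11) and (12) give the stated gap. The algorithm uses $Kn(M+2)$ draws. With $\tau=t_{\rm mix}\lceil\log_2(Kn(M+2)/\delta)\rceil$, the coupling of Appendix C adds at most $\epsilon$. □

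## E PROOF OF THEOREM 3

The constructions are the standard contextual bandit and combination lock. We check that they satisfy our hypotheses. Let $N$ bound the expected number of transitions.

**Parts (a) and (b).** States are i.i.d. uniform on $\{1,\dots,m\}$, and the behavior is uniform on $\{0,1\}$. Thus $t_{\rm mix}=1$ and $C=2$. For $\sigma\in\{\pm1\}^m$ and $\delta\le1/4$, the reward at $(i,a)$ is Bernoulli with mean $\frac12+a\sigma_i\delta$. Every policy has $Q^\pi(i,a)=c_\pi+a\sigma_i\delta$ for a constant $0\le c_\pi\le(1-\gamma)^{-1}$.

Take $\phi(i,a)=(1,a\varsigma\,\mathbf e_i)$ with $\varsigma^2=m(m+1)^{-p}\le1$. The top eigenvalue of $\Sigma$ is at most $2$. By interlacing, the others are at most $(m+1)^{-p}$. If $m+1\le\delta^{-2/p}$, every $Q^\pi$ lies in $\mathcal F_R$ with $R^2=1+(1-\gamma)^{-2}$.

By the chain rule and Wald's identity, two instances that differ in one sign have KL divergence at most $12N\delta^2/m$. If $N\le m/(24\delta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaged over $\sigma$, the output then plays the wrong action with probability at least $1/4$ in each state. Its expected gap is at least $\delta/(4(1-\gamma))$.

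Set $\delta=8(1-\gamma)\epsilon$. Taking $m=\lfloor\delta^{-2/p}\rfloor-1$ proves (b). For (a), take $m=1$ and the logistic policy $\pi_\theta(1)=1/(1+e^{-\theta})$ with $\theta_0=0$. It has $G_1,G_2\le1$, $\lambda_F=1/4$, $\epsilon_{\rm bias}=0$ and $D_0=\log2$.

**Part (c).** The states are $0,1,2,\dots$, and the process starts at $0$. Action $1$ advances by one state, and action $0$ returns to state $0$. The behavior advances with probability $1/\Gamma$. Hence $\mu_S(i)=(1-1/\Gamma)\Gamma^{-i}$, and $t_{\rm mix}$ depends only on $\Gamma$.

For an integer $L\ge1$ and $\sigma\in\{0,1\}$, the only rewards are

$$r(0,0)=\tfrac12(1-\gamma)\gamma^L,\qquad r(L,1)=\sigma.$$

The policy $\pi_\theta$ is logistic at state $0$, with $\theta_0=0$, and always advances elsewhere. The comparator plays $\sigma$ at state $0$ and advances elsewhere. Its return is $\gamma^L/2$ for $\sigma=0$ and $\gamma^L$ for $\sigma=1$.

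The hypotheses hold with constants independent of $L$:

- The ratio $\pi_\theta/\pi_b$ is bounded. Condition (2) holds with $P_0$ the transitions into state $0$ and $C=1/\min_a\mu(0,a)$.
- Every $Q^{\pi_\theta}$ is a bounded linear combination of $\gamma^{L-i}\mathbf 1\{i\le L,a=1\}$, $\mathbf 1\{a=0\}$ and $\mathbf 1\{i=a=0\}$.
- We have $G_1,G_2\le1$, $F(\theta)\ge(1-1/\Gamma)^2/\Gamma$ and $D_0\le\log2$.
- The direction is $\omega^*_\theta=Q^{\pi_\theta}(0,1)-Q^{\pi_\theta}(0,0)$. Thus $A^{\pi_\theta}=\psi_\theta\omega_\theta^*$ on the support of $\bar\nu$, and $\epsilon_{\rm bias}=0$.

Let $v\in[0,(1-\gamma)^{-1}]$ be the output policy's expected discounted number of visits to $(0,1)$. Each visit to state $L$ comes exactly $L$ steps after such a visit. The return of the output is therefore at most

$$\tfrac12\gamma^L\big(1-(1-\gamma)v\big)+\sigma\gamma^Lv.$$

Its gap is at least $\frac12(1-\gamma)\gamma^Lv$ for $\sigma=0$, and at least $\gamma^L(\frac12-v)$ for $\sigma=1$.

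The two instances produce identical data until state $L$ is visited. That requires $L$ consecutive advances, which has probability at most $N\Gamma^{-L}$. If $N\le(1-\gamma)\Gamma^L/8$, the means of $v$ under the two instances differ by at most $1/8$.

If the mean of $v$ under $\sigma=0$ exceeds $1/4$, the expected gap for $\sigma=0$ is at least $(1-\gamma)\gamma^L/8$. Otherwise the expected gap for $\sigma=1$ is at least $\gamma^L/8$. Choose the largest $L$ with $(1-\gamma)\gamma^L/8>\epsilon$. Then $N=\Omega(\Gamma^L)=\Omega(\epsilon^{-\log\Gamma/\log(1/\gamma)})$. □
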